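# Retro-shortlist: near-optimal backup plans and what they cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Reactions proposed by retrosynthesis software can fail, so chemists need backup plans, but they can try only a limited number. We study how to choose $K$ plans, among the exponentially many in a search graph, to maximize the probability that at least one works. We assume independent outcomes whose probabilities are either 1 or bounded away from 1. We give an algorithm, retro-shortlist, which achieves a fraction $1-1/e-\varepsilon$ of the optimum by running an ordinary single-plan planner on randomly thinned graphs. It makes $K^{O(\log\log K)}$ calls to the planner, up to a factor polylogarithmic in the inverse of the optimum. More generally, a fraction $\Omega(K^{-1/r})$ costs $K^{O(\log r)}$ calls. We prove unconditionally that these exponents are optimal up to constant factors. On explicit graphs, no polynomial-time algorithm achieves a constant fraction unless Clique has a randomized fixed-parameter algorithm, even if every reaction has feasibility $1/2$. Improving on $1-1/e$, or dropping the restriction on the probabilities, is NP-hard.

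## 1 Introduction

A retrosynthesis algorithm plans how to make a target molecule from buyable ones. Its knowledge of chemistry is imperfect, so any one plan may fail. Tripp et al. (2024) therefore proposed to judge a set of plans by its *successful synthesis probability* (SSP), the probability that some plan in the set works. Their algorithm, retro-fallback, optimizes SSP greedily and performs well empirically.

They leave two issues open. Retro-fallback has no performance guarantee. It also takes credit for every plan in its search graph, whereas a chemist will attempt only a few, and their Appendix H notes that a limit on the number of plans seems to rule out dynamic programming. Thus it is not known whether a provably good *shortlist* of plans can be found efficiently. For shortlists of size $K$, the only general guarantee we know that avoids an exponential search is the fraction $1/K$ achieved by the single best plan.

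In this paper we determine, for independent outcomes, how many single-plan searches a good shortlist costs. Section 3 states the problem. Section 4 presents *retro-shortlist*, which reaches a fraction $1-1/e-\varepsilon$ of the optimum with a number of searches that does not depend on the size of the graph. Section 6 shows that its unusual $K^{O(\log\log K)}$ cost is necessary, as are its approximation factor and its restriction on the probabilities. All proofs are in the appendix.

## 2 Background: synthesis plans and SSP

A search graph $\mathcal G'$ is an AND/OR graph, possibly cyclic, with an OR node for each molecule and an AND node for each reaction. A *synthesis plan* for the target $m_\star$ is an acyclic subgraph rooted at $m_\star$ which makes each molecule by at most one reaction and contains the reactants of all its reactions. It succeeds if its reactions are feasible and its starting molecules are buyable.

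We discard plans that need an outcome of probability 0 and ignore outcomes of probability 1. The remaining outcomes form a finite set $E$ of *elements*, and each plan becomes a subset of $E$. We assume that some plan remains. If $\omega\subseteq E$ is the random set of elements that work, then a set of plans $\mathcal T$ has
$$\mathrm{SSP}(\mathcal T)=\mathbb P[\,T\subseteq\omega\text{ for some }T\in\mathcal T\,].$$

## 3 Retrosynthesis with a limited number of plans

Let $\mathrm{OPT}$ be the largest SSP of a set of at most $K$ plans. An algorithm has *ratio* $\alpha$ if, with probability at least $2/3$, it returns at most $K$ plans with SSP at least $\alpha\cdot\mathrm{OPT}$.

For arbitrary stochastic processes, it is NP-hard even to decide whether $\mathrm{OPT}>0$ (Tripp et al., 2024, Theorem D.1). Some assumption is therefore needed.

**Assumption 3.1.** Each $e\in E$ works independently with probability $p_e\le 1-\gamma$, where $\gamma\in(0,1)$ is a constant.

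The independent feasibility models of Tripp et al., with either of their buyability models, satisfy this with $\gamma=1/4$. Define costs $c_e=\ln(1/p_e)\ge\gamma$, and write $c(A)=\sum_{e\in A}c_e$ and $p(A)=e^{-c(A)}$. Let $T_0$ be a cheapest plan and $c_0=c(T_0)$. Then $e^{-c_0}\le\mathrm{OPT}\le Ke^{-c_0}$.

Our algorithm sees the graph only through a planner $\mathrm{Best}(W)$, which returns a cheapest plan contained in $W\subseteq E$ or reports that there is none. Suppose, as Tripp et al. do in deriving their updates, that no plan uses a molecule twice, so that all plans are trees. Then $\mathrm{Best}$ is the problem addressed by retro\* (Chen et al., 2020), and it is solvable in polynomial time even in cyclic graphs (Knuth, 1977). Our analysis uses no graph structure, so it applies equally to paths, spanning trees, matchings, or any other family with such a planner.

Returning the $K$ most probable plans does not work. Suppose $K$ plans share a reaction of feasibility $x$, and each has one further reaction of feasibility $1/2$. Together they have SSP below $x$. They outrank $K$ disjoint plans of probability $x/3$, whose SSP is about $Kx/3$ for small $x$.

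## 4 Retro-shortlist: a greedy algorithm with a guarantee

### 4.1 Ingredients

Fix $\varepsilon\in(0,1/5)$, $K\ge2$ and a parameter $r\ge2$. Set
$$L=\ln\frac K\varepsilon,\quad \delta=\frac{\varepsilon^2}{2r},\quad a=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\quad \chi=\Big\lceil\frac{6a}{\gamma}\Big\rceil,\quad J=16\chi,\quad s_0=1+\frac1\gamma\ln\frac1{\gamma\delta}.$$
Call a plan *admissible* if its cost is at most $c_0+L$. Such a plan has at most $\ell=(c_0+L)/\gamma$ elements.

Give each element $e$ an independent exponential lifetime of rate $c_e$, and let $\omega_t$ be the set of elements alive at time $t$. Thus $e\in\omega_t$ with probability $p_e^t$, and $\omega_1$ is distributed as $\omega$. Given the plans $\mathcal T$ chosen so far, define
$$U_t(A)=\mathbb P[\,\text{no }Q\in\mathcal T\text{ is contained in }A\cup\omega_t\,].$$
This is non-increasing in $A$. The gain from adding a plan $T$ is
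$$\mathrm{SSP}(\mathcal T\cup\{T\})-\mathrm{SSP}(\mathcal T)=p(T)\,U_1(T).\tag{1}$$

The planner can optimize the first factor in (1) but not the second. We control the second through $W$. If $W$ contains a good plan $T^*$, then $\mathrm{Best}(W)$ gains at least $p(T^*)U_1(W)$. We therefore want $W$ to contain $T^*$ and little else.

The stray elements of $W$ make the existing plans look slightly more reliable than they are. The first ingredient says that some plan still has a large gain under such optimism.

**Lemma 4.1.** Let $G=(1-\varepsilon)^2K^{-1/r}\,\mathrm{OPT}$. For every set $\mathcal T$ of admissible plans there is an admissible plan $T^*$ with
$$p(T^*)\,U_{1-\delta}(T^*)\ge\frac{G-\mathrm{SSP}(\mathcal T)}K.$$

The set $\omega_s$ on its own is a poor choice of $W$, because a long plan is exponentially unlikely to survive. The second ingredient protects the steps that a few existing plans have in common. Call $(Q_1\cap\dots\cap Q_J)\setminus X$ a *core* if $Q_1,\dots,Q_J\in\mathcal T$ (repetitions allowed) and $|X|\le J$. Let
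$$\mathcal S=\{s_0\}\cup\{\chi2^{-j}:1\le j\le\lceil\log_2(4c_0+2)\rceil\}.$$

**Procedure $\mathrm{Thin}(\mathcal T)$.**

1. Draw $Q_1,\dots,Q_J$ independently and uniformly from $\mathcal T$.
2. Draw $X$ uniformly among the subsets of $\bigcap_iQ_i$ of size at most $J$. Set $B=(\bigcap_iQ_i)\setminus X$.
3. Draw $s$ uniformly from $\mathcal S$, draw fresh lifetimes, and return $W=B\cup\omega_s$.

**Lemma 4.2.** Let $\mathcal T$ be a set of at most $K$ admissible plans that includes $T_0$, and let $T^*$ be admissible. With probability at least
$$\beta=\frac{\varepsilon}{K|\mathcal S|}\,\big(K(\ell+1)\big)^{-J}\exp\big(-JL\max\{4as_0,\,2\chi\}\big),$$
the set $W=\mathrm{Thin}(\mathcal T)$ satisfies
$$T^*\subseteq W\qquad\text{and}\qquad U_1(W)\ge(1-2\varepsilon)\,U_{1-\delta}(T^*)-\varepsilon/K.$$

### 4.2 The full algorithm

**Algorithm 1 (retro-shortlist).**

1. Set $T_0=\mathrm{Best}(E)$ and $\mathcal T=\{T_0\}$.
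2. Repeat $K-1$ times:
   - Generate $\lceil\beta^{-1}\ln(20K)\rceil$ independent candidates $\mathrm{Best}(\mathrm{Thin}(\mathcal T))$, and keep the admissible ones.
   - For each candidate $T$, estimate $U_1(T)$ to within $\varepsilon/K$ by sampling.
   - Add to $\mathcal T$ the candidate, if any, with the largest estimated gain (1).
3. Return $\mathcal T$.

**Theorem 4.3.** Under Assumption 3.1, with probability at least $0.9$, Algorithm 1 returns at most $K$ plans with
$$\mathrm{SSP}(\mathcal T)\ge(1-5\varepsilon)(1-1/e)\,K^{-1/r}\,\mathrm{OPT}.$$
It makes at most $(2+c_0)^C K^{C\log r}$ calls to $\mathrm{Best}$, where $C$ depends only on $\varepsilon$ and $\gamma$. The remaining work is polynomial in this number and in $|E|$.

Taking $r=\varepsilon^{-1}\ln K$ and rescaling $\varepsilon$ gives the constant ratio.

**Corollary 4.4.** For fixed $\varepsilon$ and $\gamma$, ratio $1-1/e-\varepsilon$ is achievable with $(2+\ln(1/\mathrm{OPT}))^{O(1)}K^{O(\log\log K)}$ calls. On search graphs whose plans are trees, this takes time $|\mathcal G'|^{O(1)}K^{O(\log\log K)}$, and ratio $\Omega(K^{-1/r})$ takes polynomial time for every fixed $r$.

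## 5 Related Work

The closest work is that of Renkens et al. (2012), who study the same objective for the proofs of a probabilistic logic program. They show that greedy selection has ratio $1-1/e$ by submodularity (Nemhauser et al., 1978), and our outer loop is theirs. They carry out each greedy step by searching the space of proofs, which can be exponentially large. Hintsanen et al. (2010) generate candidate paths from random realizations of a network and then select among them greedily. This heuristic anticipates our use of thinning, but we know of no guarantee for it.

Drygala et al. (2025) ask when near-optimal portfolios can be computed from an implicitly given family of solutions. They obtain a constant ratio for matroids when the value of a solution is its *number* of working elements. Our values are all-or-nothing and our family is arbitrary. Within chemistry, Fagerberg et al. (2018) list the $K$ individually best plans, and Badowski et al. (2019) encourage diversity with penalties. Estimating the reliability of an entire graph (e.g. Feng et al., 2026) is a different problem.

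Several of our tools are borrowed. Random subgraphs that keep an unknown solution are standard in fault tolerance (Weimann & Yuster, 2013). Protecting a chosen plan while sampling the rest recalls Karp & Luby (1983). Lemma 4.1 rests on an inequality of Birnbaum et al. (1966). Our lower bounds treat a shortlist as an error-correcting code, a connection between coding and coverage made by Barman & Fawzi (2018), and use the classical random coding and strong converse arguments. The sign flips in Appendix B.3 were suggested by the induced matchings of Alon et al. (2012).

## 6 Lower bounds

### 6.1 Could fewer calls suffice?

We allow a stronger planner, which accepts arbitrary costs in $\mathbb R\cup\{+\infty\}$ on $E$ and returns a cheapest plan. This covers methods that penalize, reward, forbid or randomly perturb reactions. The algorithm knows $E$, the probabilities and $K$, and learns about the plans only through its calls.

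**Theorem 6.1.** There are constants $c,r_0>0$ with the following property. Whenever $r_0\le r\le\log_2K_0$, there is $K\in[K_0,K_0^4]$ for which every randomized algorithm with ratio $K^{-1/r}$ makes at least $K^{c\log r}$ calls in the worst case. This holds even if all $p_e=1/2$ and $\mathrm{OPT}\ge1/2$.

This matches Theorem 4.3 up to the constant in the exponent. Taking $r=\sqrt{\log_2K_0}$ shows that every constant ratio, however small, needs $K^{\Omega(\log\log K)}$ calls.

The proof uses *decoys*. Each decoy is as likely to succeed as any other plan, but all decoys tend to succeed in the same rare circumstances.

### 6.2 Does it help to see the whole graph?

Seeing the graph does not bring the cost down to a polynomial. A *binary CSP* consists of variables over a finite alphabet and constraints, each listing the allowed values for a pair of distinct variables. Finding a clique of size $j$ is a binary CSP with $\binom j2$ constraints.

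**Theorem 6.2.** Consider acyclic search graphs whose plans are trees, in which buyability is deterministic and every reaction has at most two reactants and is feasible independently with probability $1/2$. Suppose ratio $K^{-1/r}$ is achievable on these graphs in time $f(r)(|\mathcal G'|+K)^{g(r)}$, with $g\ge1$ non-decreasing. Then binary CSPs with $k$ constraints and alphabet size $n$ can be decided in randomized time $f'(k)\,n^{O(g(2^{O(k)}))}$ for some function $f'$.

Unless Clique has a randomized fixed-parameter algorithm, $g$ is therefore unbounded, and no polynomial-time algorithm has a constant ratio.

These instances use exactly the "constant, independent" feasibility model of Tripp et al.

### 6.3 Could the ratio or the assumption be improved?

**Proposition 6.3.** The following hold for acyclic search graphs whose plans are trees, with independent outcomes and $K$ given in unary.

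(a) For every $\eta>0$ there is $\gamma>0$ such that ratio $1-1/e+\eta$ is NP-hard under Assumption 3.1.

(b) If the probabilities may approach 1, every constant ratio is NP-hard under randomized reductions.

## 7 Discussion, Limitations, and Future Work

We showed that $K$ near-optimal backup plans cost essentially $K^{\Theta(\log\log K)}$ single-plan searches, however many plans the graph contains.

The results have limitations. The constant $C$ is large, so Theorem 4.3 does not give a practical number of calls, and we report no experiments. Correlations are covered only when each outcome is a conjunction of independent causes. The causes can then serve as the elements, although $\mathrm{Best}$ may become hard to implement. The latent Gaussian process models of Tripp et al. are not covered.

For explicit graphs we rule out polynomial time but do not determine the exact exponent. That proof also uses branching syntheses, so a polynomial-time constant ratio remains possible when all plans are paths.

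# Appendix

## A Proofs for retro-shortlist

### A.1 Proof of Lemma 4.1

Write $\mathrm{SSP}_t$ for SSP with $\omega_t$ in place of $\omega$. We first recall a classical inequality and its proof.

**Lemma A.1** (Birnbaum et al., 1966). For every family $\mathcal A$ and every $0<\theta\le1$, we have $\mathrm{SSP}_\theta(\mathcal A)\ge\mathrm{SSP}(\mathcal A)^\theta$.

*Proof.* Use induction on $|E|$, the empty case being trivial. Take an element of probability $p$, and let $x\ge y$ be the values of SSP given that it works and given that it fails. By induction, $\mathrm{SSP}_\theta(\mathcal A)\ge y^\theta+(px)^\theta-(py)^\theta$. Increments of the concave function $u\mapsto u^\theta$ decrease, and $py\le y$. Hence $(px)^\theta-(py)^\theta\ge(y+p(x-y))^\theta-y^\theta$. Finally, $y+p(x-y)=\mathrm{SSP}(\mathcal A)$. ∎

Let $\mathcal A$ consist of the admissible plans in an optimal shortlist. The other plans in it have total probability at most $Ke^{-c_0-L}\le\varepsilon\,\mathrm{OPT}$, so $\mathrm{SSP}(\mathcal A)\ge(1-\varepsilon)\mathrm{OPT}$.

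Put $\theta=1-\delta$ and $p_{\min}=e^{-c_0-L}$. The product $p(T)^\theta U_\theta(T)$ is the probability that $\omega_\theta$ contains $T$ but no plan of $\mathcal T$. By a union bound,
$$\sum_{T\in\mathcal A}p(T)U_\theta(T)\ \ge\ p_{\min}^\delta\sum_{T\in\mathcal A}p(T)^\theta U_\theta(T)\ \ge\ p_{\min}^\delta\big(\mathrm{SSP}_\theta(\mathcal A)-\mathrm{SSP}_\theta(\mathcal T)\big).$$
An admissible plan alive at time $\theta$ survives to time 1 with probability at least $p_{\min}^\delta$. Hence $p_{\min}^\delta\mathrm{SSP}_\theta(\mathcal T)\le\mathrm{SSP}(\mathcal T)$.

By Lemma A.1 and the bound $\mathrm{SSP}(\mathcal A)\le Ke^{-c_0}$,
$$p_{\min}^\delta\mathrm{SSP}_\theta(\mathcal A)\ge\mathrm{SSP}(\mathcal A)\Big(\frac{p_{\min}}{\mathrm{SSP}(\mathcal A)}\Big)^{\delta}\ge\mathrm{SSP}(\mathcal A)\,e^{-2\delta L}\ge G.$$
The last step uses $e^{-2\delta L}=(\varepsilon/K)^{\varepsilon^2/r}\ge(1-\varepsilon)K^{-1/r}$. So the sum is at least $G-\mathrm{SSP}(\mathcal T)$. It has at most $K$ terms, and we take $T^*$ to be the plan with the largest. ∎

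### A.2 Proof of Lemma 4.2

Let $D_t=E\setminus(T^*\cup\omega_t)$ be the set of elements outside $T^*$ that are dead at time $t$. Write
$$U(t)=U_t(T^*)=\mathbb P[D_t\text{ meets every }Q\in\mathcal T].$$
The function $U$ is continuous and non-decreasing, and $U(0)=0$. The next lemma finds a core that avoids the dead elements and contains most of $T^*$.

**Lemma A.2.** Let $0<h\le1$ satisfy $U(h)\le1/2$. Let $D\subseteq E\setminus T^*$ contain each $e$ independently, with probability at most $\chi(1-p_e^h)$. With probability at least $3/4$ there is a core $B$ such that $B\cap D=\emptyset$ and $c(T^*\setminus B)\le2JL/h$.

*Proof.* Call $Q\in\mathcal T$ *near* if $c(Q\setminus T^*)\le\ln(4K)/h$. Any other $Q$ is disjoint from $D_h$ with probability $e^{-hc(Q\setminus T^*)}\le1/(4K)$. Since $U(h)\le1/2$, it follows that $D_h$ misses some near plan with probability at least $1/4$. Every near plan satisfies
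$$c(T^*\setminus Q)=c(Q\setminus T^*)+c(T^*)-c(Q)\le\ln(4K)/h+L\le2L/h.\tag{2}$$

Give each element of $D$ one of $\chi$ colours, independently and uniformly. A given colour class contains each $e$ independently with probability at most $1-p_e^h$, so it is stochastically dominated by $D_h$.

Scan each class in a fixed order of $E$ and cut it into pieces, closing the current piece as soon as it meets every near plan. At the start, and after each closure, the unscanned part of the class is independent of the scanned part and is dominated by $D_h$. So a further closure has conditional probability at most $3/4$. Counting the final open piece, each class has at most 4 pieces in expectation. By Markov's inequality, with probability at least $3/4$ there are at most $16\chi=J$ pieces in total.

Suppose this happens. Each open piece misses some near plan, and so does each closed piece once its last element is removed. Intersect these near plans, one for each piece, and remove the last elements of the closed pieces. The result is a core $B$ disjoint from $D$. The removed elements lie outside $T^*$, so (2) gives $c(T^*\setminus B)\le2JL/h$. ∎

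We also need a comparison:
$$\text{if }(1-p_e)(1-p_e^s)\ge1-p_e^t\text{ for all }e,\quad\text{then}\quad\mathbb E\,U_1(T^*\cup\omega_s)\ge U(t).\tag{3}$$
Indeed, the expectation is the probability that $T^*\cup\omega_s\cup\omega_1'$ contains no plan of $\mathcal T$, where $\omega'_1$ is an independent copy of $\omega_1$. The hypothesis says that $\omega_s\cup\omega_1'$ is stochastically dominated by $\omega_t$.

The procedure $\mathrm{Thin}$ picks any given core and any given $s\in\mathcal S$ with probability at least $\beta_0=|\mathcal S|^{-1}(K(\ell+1))^{-J}$, independently of the lifetimes. We distinguish two cases.

**Case 1: $U(1/(2a))\le1/2$.** Take $h=1/(2a)$. Then $\chi(1-p_e^h)\ge\chi\gamma/(4a)\ge1$, so Lemma A.2 applies to the fixed set $D=E\setminus T^*$. It gives a core $B\subseteq T^*$ with $c(T^*\setminus B)\le4aJL$.

Take $s=s_0$. For $p=p_e$ we have $p^{s-1}\le\gamma\delta\le p^{-\delta}-1$, and hence
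$$(1-p)(1-p^s)\ge1-p-p^s\ge1-p^{1-\delta}.$$
By (3), the variable $U_1(T^*\cup\omega_s)\in[0,1]$ has mean at least $U(1-\delta)$. It is therefore at least $U(1-\delta)-\varepsilon/K$ with probability at least $\varepsilon/K$.

This event depends only on lifetimes outside $T^*$. Independently, $T^*\setminus B\subseteq\omega_s$ with probability at least $e^{-4aJLs_0}$, and $\mathrm{Thin}$ picks $(B,s)$ with probability at least $\beta_0$. When all three events occur, $W=T^*\cup\omega_s$ has the required properties.

**Case 2: $U(1/(2a))>1/2$.** Choose $h<1/(2a)$ with $U(h)=1/2$. Since $T_0\in\mathcal T$, we have $U(h)\le hc_0$, so $h\ge1/(2c_0)$. Therefore $\mathcal S$ contains some $s\in(\chi h/2,\chi h]$.

Put $t=ah<1/2$. The set $D_t$ is distributed as the union of $a$ independent copies of $D_h$, so $U(t)\ge1-2^{-a}\ge1-\varepsilon$.

We check the hypothesis of (3). Let $k=3/\gamma$, so that $s\ge kt$, and let $p=p_e$. The ratio $(1-y^k)/(1-y)$ increases with $y\in(0,1)$ by convexity, and $p^t\ge\sqrt p$. Also $p^{(k-1)/2}\le e^{-(3-\gamma)/2}\le1/2$. Therefore
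$$\frac{(1-p)(1-p^s)}{1-p^t}\ge\frac{(1-p)(1-p^{k/2})}{1-\sqrt p}\ge(1+\sqrt p)\Big(1-\frac{\sqrt p}2\Big)\ge1.$$
By (3) and Markov's inequality, $U_1(T^*\cup\omega_s)\ge1-2\varepsilon$ with probability at least $1/2$.

Since $1-p_e^s\le1-p_e^{\chi h}\le\chi(1-p_e^h)$, Lemma A.2 applies to $D=D_s$. So, with probability at least $1/4$ over the lifetimes outside $T^*$, we have both $U_1(T^*\cup\omega_s)\ge1-2\varepsilon$ and a core $B\subseteq T^*\cup\omega_s$ with $c(T^*\setminus B)\le2JL/h$.

Condition on such lifetimes and fix $B$. Then $T^*\setminus B\subseteq\omega_s$ with probability at least $e^{-2JLs/h}\ge e^{-2\chi JL}$, and independently $\mathrm{Thin}$ picks $(B,s)$ with probability at least $\beta_0$. Again $W=T^*\cup\omega_s$ has the required properties.

In both cases the total probability is at least $\beta$. ∎

### A.3 Proof of Theorem 4.3

Consider one round, and let $S=\mathrm{SSP}(\mathcal T)$. Every plan has probability at most $p(T_0)\le S$. Take $T^*$ from Lemma 4.1. Except with probability $1/(20K)$, some sampled $W$ satisfies the conclusion of Lemma 4.2.

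The candidate $T=\mathrm{Best}(W)$ then has $p(T)\ge p(T^*)$, so it is admissible, and $U_1(T)\ge U_1(W)$. By (1) its gain is at least
$$(1-2\varepsilon)\frac{G-S}K-\frac{\varepsilon S}K.$$
Estimation errors lose at most a further $2\varepsilon S/K$. The round therefore gains at least $((1-2\varepsilon)G-(1+\varepsilon)S)/K$.

Put $G'=(1-3\varepsilon)G$. If $S\le G$, this gain is at least $(G'-S)/K$. If $S>G$, the same bound holds because gains are non-negative. It also holds for the initial choice of $T_0$, with $S=0$, since $p(T_0)\ge\mathrm{OPT}/K$. After $K$ steps,
$$\mathrm{SSP}(\mathcal T)\ge\big(1-(1-1/K)^K\big)G'\ge(1-5\varepsilon)(1-1/e)K^{-1/r}\,\mathrm{OPT}.$$

By Hoeffding's inequality, $O(K^2\varepsilon^{-2}\log(K/\beta))$ samples per candidate make all estimates accurate except with probability $1/20$. The total failure probability is at most $0.1$.

For fixed $\varepsilon$ and $\gamma$, the numbers $a,\chi,J$ are constants, $L=O(\log K)$ and $s_0=O(\log r)$. Hence $1/\beta\le(2+c_0)^{O(1)}K^{O(\log r)}$, which gives the bound on the number of calls. ∎

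## B Proofs of the lower bounds

We use the bounded differences inequality (McDiarmid, 1989). Suppose a function of $n$ independent inputs changes by at most $b$ when one input changes. Then it exceeds its mean by $u$ or more with probability at most $\exp(-2u^2/(nb^2))$, and the same holds below the mean.

### B.1 Decoys and random plans

Fix integers $w$ and $D\ge10$, and put $q=2^D$. A *copy* consists of $w$ *blocks*. Block $i$ has elements $(i,u)$ for $u\in\{\pm1\}^D$, each working independently with probability $1/2$.

A *word* $z$ picks one element from each block. We also view it as a vector in $\{\pm1\}^{wD}$. Fix a perfect matching of the $wD$ coordinates into *links*, each joining two different blocks, and define
$$\mathrm{sc}(z)=\sum_{\text{links }\{j,j'\}}z_jz_{j'}.$$

A plan consists of a word in one of $R$ disjoint copies, together with auxiliary elements that lie outside all blocks. The auxiliary elements of a plan work jointly with a fixed probability $\pi\in[2^{-w},1]$. Every plan thus has probability $p=\pi2^{-w}$. A plan is a *decoy* if its word has $\mathrm{sc}(z)\ge w$.

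Within one copy, let $\mu$ be the law of $\omega$, let $\mu_z$ be its law given $z\subseteq\omega$, and let $\bar\mu$ be the average of $\mu_z$ over all words. Blocks are independent under each of these laws. If block $i$ has $n_i$ working elements, then
$$Z:=\frac{d\bar\mu}{d\mu}=\prod_{i=1}^w\frac{2n_i}q.$$
The variable $\ln Z$ has the same law under every $\mu_z$ and under $\bar\mu$. It is a sum of $w$ i.i.d. terms, each lying in an interval of length $\ln q\le D$. Their mean $\kappa$ is a relative entropy, so $\kappa\ge0$, and Jensen's inequality gives $\kappa\le\ln(1+1/q)$. Set
$$\zeta=\frac1{32D^2q^4},\qquad\lambda=\frac{\zeta^2w}{D^2}\ge\frac w{2^{11D}},\qquad\tau=e^{-(\kappa+\zeta)w}\in[2^{-w},1].$$

Assume $\lambda\ge40$. Choose integers $M$ and $R$ with $\tau\le Mp\le3\tau$ and $\lambda\le R\tau\le3\lambda$, and let $K=MR$. Then $\lambda\le Kp\le9\lambda$ and $2^w\le K\le2^{3w}$. Consequently,
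$$e^{-\lambda}<\tfrac12K^{-1/r}\qquad\text{whenever }r\ge2^{12D}.\tag{4}$$

**Lemma B.1.**

(a) Any $K$ decoys have SSP at most $e^{-\lambda}$.

(b) In each copy take $M$ plans with independent uniform words, all auxiliary sets being disjoint. Suppose each plan is then discarded with probability at most $1/24$, possibly depending on its word, with different copies independent. With probability at least $0.98$, the remaining plans have SSP at least $1/2$.

*Proof.* Under $\mu_z$ and $\bar\mu$, bounded differences shows that $\ln Z$ deviates from $\kappa w$ by $\zeta w$ in a given direction with probability at most $e^{-2\lambda}$.

(a) Let $y_{i,u}$ be $1$ if $(i,u)$ works and $-1$ otherwise. For a coordinate $j$ of block $i$, put $v_j=\sum_uu_jy_{i,u}$, and let $Y=\sum_{\text{links}}v_jv_{j'}$. Under $\mu_z$ we have $\mathbb Ev_j=z_j$, so $\mathbb EY=\mathrm{sc}(z)$. Under $\bar\mu$ we have $\mathbb EY=0$.

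One block changes $Y$ by at most $2Dq^2$. Under either law, a deviation of $w/2$ in a given direction therefore has probability at most $\exp(-w/(8D^2q^4))=e^{-4\zeta w}$.

Let $\mathcal E$ be the event that $\ln Z\ge(\kappa-\zeta)w$ and $Y\ge w/2$. Since $\lambda\le\zeta w$,
$$\mu(\mathcal E)\le e^{-(\kappa-\zeta)w}\,\bar\mu(Y\ge w/2)\le\tau e^{-2\zeta w}\le\tau e^{-2\lambda}.$$
If $\mathrm{sc}(z)\ge w$, then $\mu_z(\mathcal E^c)\le e^{-2\lambda}+e^{-4\zeta w}\le2e^{-2\lambda}$.

If a decoy succeeds, then either $\mathcal E$ holds in some copy, or that decoy succeeds while $\mathcal E$ fails in its own copy. So the SSP is at most
$$R\tau e^{-2\lambda}+2Kp\,e^{-2\lambda}\le21\lambda e^{-2\lambda}\le e^{-\lambda}.$$

(b) Given the outcomes of the blocks of one copy, its $M$ random plans succeed independently, each with probability $pZ$. Before any are discarded, the probability that one succeeds is
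$$\mathbb E_\mu\big[1-(1-pZ)^M\big]\ge\mathbb E_\mu\big[1-e^{-\tau Z}\big]\ge\frac\tau2\,\mathbb E_\mu\big[Z\,\mathbf 1_{\tau Z\le1}\big]=\frac\tau2\,\bar\mu(\tau Z\le1)\ge\frac\tau4.$$
Discarding loses at most $Mp/24\le\tau/8$. The copies are independent, so $\mathbb E[1-\mathrm{SSP}]\le e^{-R\tau/8}\le e^{-5}$. Markov's inequality finishes the proof. ∎

### B.2 Proof of Theorem 6.1

Let $w$ be the least even integer with $2^w\ge K_0$, let $D=\lfloor(\log_2r)/12\rfloor$, and let $\pi=1$. For large $r_0$ we have $D\ge2000$, $\lambda\ge r^{1/12}\ge40$ and $K\in[K_0,K_0^4]$. Pair up the blocks, and link corresponding coordinates of paired blocks.

The family of plans consists of all decoys, together with $M$ *hidden* independent uniform words in each copy. The planner breaks ties in a fixed order that puts decoys first. By Lemma B.1(b), $\mathrm{OPT}\ge1/2$ with probability at least $0.98$.

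**Claim.** For any fixed costs, a uniform word $z$ is strictly cheaper than every decoy with probability at most $2^we^{-wD/320}$.

Let $\alpha=e^{-D/32}$, and let $A_i$ be the set of elements of block $i$ that cost no more than the one $z$ picks. Call the block *special* if $|A_i|<\alpha q$. Blocks are special independently, each with probability at most $\alpha$. Except with probability $2^w\alpha^{w/10}$, at most $w/10$ blocks are special. We show that some decoy is then at least as cheap as $z$.

Let $A\subseteq\{\pm1\}^D$ have density at least $\alpha$. The Hamming distance from a uniform point to $A$ is zero with probability at least $\alpha$. By bounded differences, its mean is at most $\sqrt{D\ln(1/\alpha)/2}=D/8$. Two such sets therefore contain points at distance at most $D/4$, and these have inner product at least $D/2$.

In every pair of blocks where neither is special, replace the elements of $z$ by such points from the two sets $A_i$. The cost does not increase. At least $0.4w$ pairs are changed and at most $0.1w$ are not, so the new score is at least $0.4w\cdot D/2-0.1wD\ge w$. This proves the claim.

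Now take an algorithm that makes at most $e^{wD/1280}$ calls, and run it on the family consisting of the decoys alone. Its queries and its output are independent of the hidden words. Unless a hidden word is strictly cheaper than every decoy under some query, the run on the true family is identical. The probability that this exception occurs, or that the output contains a hidden word, is at most
$$e^{wD/1280}\,K\,2^we^{-wD/320}+K^22^{-wD}<0.01.$$
Otherwise every valid plan in the output is a decoy. If also $\mathrm{OPT}\ge1/2$, the algorithm misses ratio $K^{-1/r}$ by Lemma B.1(a) and (4).

By averaging, some family with $\mathrm{OPT}\ge1/2$ defeats the algorithm with probability at least $0.97$. Finally, $e^{wD/1280}=K^{\Omega(\log r)}$. ∎

### B.3 Proof of Theorem 6.2

We build a graph in which every plan is a decoy unless it encodes a solution of the CSP. After duplicating the constraints, we may assume that every variable occurs in at least two of the $k$ constraints.

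Put $D=64k$. Let $w$ be the least multiple of $k$ that is at least $3\log_2n$ and at least a sufficiently large $w_0(k)$. In particular, $\lambda\ge40$.

**Links.** Give each constraint $w/k$ blocks, and hence $64w$ coordinates. Split these into four sets of size $16w$: an incoming and an outgoing set for each of its two variables. Order the occurrences of each variable cyclically, and match the outgoing set of each occurrence with the incoming set of the next. This gives $2k$ *bundles* of $16w$ links. Every link joins different constraints, and so different blocks.

**Seeds.** A *seed* consists of a uniform $x\in\{\pm1\}^{wD}$ and an independent uniform sign $\sigma(l,\alpha)$ for each link $l$ and each value $\alpha$. A link is *active* if $x$ differs at its two ends.

A *selection* picks an allowed pair of values for each constraint. It is *consistent* if all occurrences of each variable receive the same value, in which case it solves the CSP. A seed and a selection determine a word $z$ as follows. If coordinate $j$ lies on an active link $l$ and belongs to an occurrence with value $\alpha$, then $z_j=x_j\sigma(l,\alpha)$. Otherwise $z_j=x_j$.

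The part of $z$ in a constraint's blocks depends only on the seed and on that constraint's pair. Moreover,
$$\mathrm{sc}(z)=\mathrm{sc}(x)+2\,\#\{\text{active links whose two ends use different signs}\}.\tag{5}$$
For a fixed consistent selection, the two ends of each active link are flipped together or not at all. This preserves the uniform distribution, so $z$ is a uniform word.

Call a seed *good* if both of the following hold:

- $\mathrm{sc}(x)\ge-w$;
- for every bundle and all $\alpha\ne\alpha'$, at least $w$ active links $l$ of the bundle have $\sigma(l,\alpha)\ne\sigma(l,\alpha')$.

Each count in the second condition is binomial with $16w$ trials and mean $4w$. So a seed fails to be good with probability at most $e^{-w/(64k)}+2kn^2e^{-w}\le1/24$. By (5), a good seed and an inconsistent selection always give $\mathrm{sc}(z)\ge w$.

**The graph.** In each of the $R$ copies, represent $(i,u)$ by a molecule made in one reaction from its own buyable starting material. No other molecules are buyable.

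Draw $M$ seeds for each copy and discard those that are not good. For each remaining seed, add $k$ new molecules, one per constraint, and a reaction that makes $m_\star$ from them. For each such molecule and each allowed pair of its constraint, add a reaction that makes it from the $w/k$ molecules $(i,u)$ prescribed by the seed and the pair. Finally, replace each reaction with $j\ge2$ reactants by a chain of $j-1$ two-reactant reactions through new molecules.

The graph is acyclic and all its plans are trees. The plans of positive probability correspond to pairs of a retained seed and a selection. Each consists of a word and $(k-1)+k(w/k-1)=w-1$ auxiliary reactions, so we take $\pi=2^{-(w-1)}$. Different seeds have disjoint auxiliary reactions. Since $K\le2^{3w}$, the instance can be built in time $f''(k)\,n^{O(1)}$, with an absolute constant in the exponent.

**Correctness.** Run the assumed algorithm with $r=2^{12D}$, and accept if its output contains a consistent selection. An unsatisfiable CSP is never accepted.

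If the CSP is satisfiable, use one fixed solution with every retained seed. Lemma B.1(b) gives $\mathrm{OPT}\ge1/2$ with probability at least $0.98$. Inconsistent selections give decoys, so by Lemma B.1(a) and (4), any output with ratio $K^{-1/r}$ contains a consistent selection. We thus accept with probability above $1/2$, which repetition amplifies. This proves the first claim.

For an algorithm with a constant ratio $\rho$, enlarge $w_0(k)$ until $e^{-\lambda}<\rho/2$ and argue in the same way. ∎

### B.4 Proof of Proposition 6.3

In both parts all reactions are certain. The elements are starting molecules, each buyable with probability $1/(1+t)$. Summing over the possible sets $X$ of failed elements gives
$$\mathrm{SSP}(\mathcal T)=(1+t)^{-|E|}\,\Phi(\mathcal T),\qquad\Phi(\mathcal T)=\sum_{X:\ X\cap T=\emptyset\text{ for some }T\in\mathcal T}t^{|X|}.$$

**(a)** For every $\eta>0$ there is a constant $d$ for which the following problem is NP-hard. Given subsets of $E$ of size at most $d$ and a number $K\le|E|$, decide whether some $K$ of them cover $E$, or whether any $K$ of them cover at most $(1-1/e+\eta)|E|$ elements. This is Theorem 5.3 of Feige (1998), whose reduction produces sets of constant size when $\eta$ is fixed.

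For each given set $S$, add a reaction making $m_\star$ from $E\setminus S$. Take $t=\eta2^{-d}$, so that $\gamma=t/(1+t)$ is a constant. If the sets corresponding to $K$ plans cover $v$ elements, then
$$tv\le\Phi\le1+tv+K2^dt^2\le1+tv+\eta t|E|.$$
Suppose a full cover exists and $|E|$ is large. Then any output with ratio $1-1/e+3\eta$ covers more than $(1-1/e+\eta)|E|$ elements. Rescaling $\eta$ proves (a).

**(b)** For every $\eta>0$, it is NP-hard to distinguish satisfiable binary CSPs from those in which no assignment satisfies more than an $\eta$ fraction of the constraints. This holds even for simple constraint graphs whose degree and alphabet size are bounded in terms of $\eta$ (Raz, 1998, applied to the 3SAT-5 instances of Feige, 1998).

Take such a CSP with $k$ constraints. Let $H$ be the graph whose $n$ vertices are the pairs (variable, value) and whose edges are the allowed pairs of the constraints. Its maximum degree $\Delta$ is bounded.

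We need sets $A_v\subseteq\{1,\dots,D\}$ for the vertices $v$ of $H$, with $D=O(\log n)$ and a common size $b\ge10\log_2n$. Adjacent vertices must have disjoint sets, and non-adjacent vertices must share at least $10\log_2n$ coordinates. We use random independent sets, as in Alon (1986). For each coordinate, order the vertices at random, and give the coordinate to every vertex that precedes all its neighbours. Two non-adjacent vertices share it with probability at least $1/\binom{2\Delta+2}2$, so $O(\log n)$ coordinates suffice with high probability. To equalize the sizes, colour $H$ properly with $\Delta+1$ colours and pad each set from a pool of new coordinates reserved for its colour.

The elements are the pairs $(v,y)$ with $y\in\{0,1\}^{A_v}$. For each $x\in\{0,1\}^D$, a reaction makes $m_\star$ from new molecules $m_{x,i}$, one for each variable $i$. For each vertex $v=(i,\alpha)$, a reaction makes $m_{x,i}$ from all the elements belonging to variable $i$ except $(v,x|_{A_v})$. A plan is thus a string $x$ together with an assignment, and it omits one element per variable. Take $t=n^{-4}$ and $K=4^b$. The instance has polynomial size and its plans are trees.

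If the CSP is satisfiable, combine a solution with $K$ uniform strings $x$. For each constraint, the two elements omitted at its variables are uniform over $K$ possibilities, so at least $K/2$ distinct pairs appear in expectation. Hence some shortlist has $\Phi\ge kKt^2/2$.

Now take $K$ plans whose assignments each satisfy at most $\eta k$ constraints. The contributions to $\Phi$ are bounded as follows:

- pairs of elements over an edge of $H$ contribute at most $\eta kKt^2$;
- other pairs must agree on at least $10\log_2n$ shared coordinates, so they contribute at most $n^2\cdot4^bn^{-10}\cdot t^2$;
- sets of size at most one contribute at most $1+n2^bt$;
- larger sets contribute at most $K\sum_{j\ge3}(nt)^j\le2Kn^{-9}$.

The last three bounds are $o(Kt^2)$, so $\Phi\le(\eta k+o(1))Kt^2$. On a satisfiable instance with large $n$, any output with ratio $3\eta$ therefore contains an assignment satisfying more than $\eta k$ constraints. Since $\eta$ was arbitrary, this proves (b). ∎
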